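# Forward-backward splitting for affine accretive operators in reflexive Banach spaces with the full Hilbert range of step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study forward-backward splitting when the norm does not make the forward step nonexpansive. Let $A$ be a linear m-accretive operator and $B$ an everywhere defined linear $\alpha$-inverse strongly accretive operator on an arbitrary real Banach space. For $\theta=r/(2\alpha)\in(0,1)$ we prove that $T=J_r^A(I-rB)$ is power bounded, that $\|T^{n+1}-T^n\|=O(n^{-1/2})$, and that $\limsup_n\|T^nJ_r^A\|\le(1-\theta^2)^{-1/4}$. The last constant is optimal up to a factor $\sqrt2$. Hence, for solvable affine problems in reflexive spaces, the method converges strongly for every constant step in $(0,2\alpha)$. Its viscosity version converges if the contraction constant is below a bound of order $(1-\theta)^{1/4}$, and this order is exact. The results do not extend to nonlinear operators: for each $1<p<2$ there is an inverse strongly accretive operator on the whole of $\ell_p$, with a zero, for which every constant step in $(0,2\alpha]$ produces an orbit growing at least like a power of $n$.

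**Keywords:** Forward-backward splitting, accretive operators, power bounded operators, viscosity approximation, inverse problems.

**2020 MSC:** 47H06, 47J25, 47A35, 65J20.

## 1. Introduction

Let $E$ be a real Banach space, let $A$ be m-accretive and let $B$ be $\alpha$-inverse strongly accretive. The forward-backward method looks for a point of $\Omega=(A+B)^{-1}(0)$ by iterating

$$T=J_r^A(I-rB),\qquad J_r^A=(I+rA)^{-1}. \tag{1.1}$$

In a Hilbert space with $\Omega\ne\emptyset$, the iterates converge weakly for every $r\in(0,2\alpha)$; see [2]. The example $A=0$, $B=I/\alpha$ shows that this range cannot be enlarged.

In 2006, Aoyama, Iiduka and Takahashi [1] showed that $I-rB$ is nonexpansive for $r\le\alpha/K^2$ if $E$ is 2-uniformly smooth with constant $K$. In $L_p$ this gives steps up to $2\alpha/(p-1)$ for $p\ge2$, and nothing for $p<2$. In 2012, López et al. [10] treated $q$-uniformly smooth spaces under inverse strong accretivity of order $q$, which is more restrictive when $q<2$. A nonexpansive forward step also underlies [4, 14].

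In 2017, Sitthithakerngkiet, Promluang, Thounthong and Kumam [13] considered the scheme

$$\begin{cases}y_n=\alpha_nf(x_n)+(1-\alpha_n)x_n,\\ x_{n+1}=\beta_nx_n+(1-\beta_n)SJ_{r_n}^A(y_n-r_nBy_n+e_n),\end{cases} \tag{1.2}$$

where $f$ is a contraction and $S$ is nonexpansive. Their space is uniformly convex and 2-uniformly smooth, with a weakly sequentially continuous duality mapping. Their statement for $L_p$ requires $p\ge2$ and $r_n\to r\in(0,\alpha/(p-1)^2)$.

Motivated by [13], we ask which ingredients of (1.2) actually need the geometry of the space. For affine $A$ and $B$, which is the setting of linear inverse problems, we show that the splitting itself needs only reflexivity, on the whole range of constant steps $(0,2\alpha)$. We then show that each of three other ingredients can make the iterates unbounded: a contraction $f$ with too large a constant, a nonlinear $B$, and the outer mapping $S$.

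The closest earlier results known to us concern a single linear operator. Crabb [5] proved that $\|T^n\|\le n!e^n/n^n$ if $T$ has numerical radius at most one on a complex Banach space; see also Bollobás [3]. Dungey [8] characterized the power bounded operators with $\|T^{n+1}-T^n\|=O(n^{-1/2})$. For $A=0$, power boundedness without our constant is within reach of those methods. What we add is the noncommuting operator $A$ and the optimal order of the bound. Two ideas are borrowed: Lemma 3.1 imitates the counting of jumps in open quantum systems [6], and the logarithmic functional in Theorem 5.3 is in the spirit of Donsker and Varadhan [7].

## 2. Preliminaries

Let $J$ be the normalized duality mapping of $E$. An operator $A\subset E\times E$ is *accretive* if, whenever $u\in Ax$ and $v\in Ay$, some $j\in J(x-y)$ satisfies $\langle u-v,j\rangle\ge0$. It is *m-accretive* if moreover $I+rA$ is onto for $r>0$. A mapping $B:E\to E$ is *$\alpha$-inverse strongly accretive* if for all $x,y$ some $j\in J(x-y)$ satisfies

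$$\langle Bx-By,j\rangle\ge\alpha\|Bx-By\|^2 .$$

Such a mapping is $1/\alpha$-Lipschitz, and $\mathrm{Fix}(T)=\Omega$. An operator is *linear* (*affine*) if its graph is a linear (affine) subspace. Thus $A$ may be unbounded or multivalued, whereas $B$ is always defined on all of $E$. We write $[z^n]F$ for the coefficient of $z^n$ in $F$.

**Lemma 2.1** ([9]). *If $u$ is a $C^1$ curve in $E$, then for almost every $t$ we have $\frac{d}{dt}\|u(t)\|^2=2\langle u'(t),j\rangle$ for all $j\in J(u(t))$.*

**Lemma 2.2** ([12]). *If $A$ is a bounded linear accretive operator, then $\|e^{-tA}\|\le1$ for $t\ge0$, and $\langle Ax,j\rangle\ge0$ for all $j\in J(x)$.*

**Lemma 2.3** (Dyson's expansion). *For bounded linear operators $G$ and $H$,*

$$[w^k]\,e^{s(G+wH)}=\int_{0<t_1<\dots<t_k<s}e^{(s-t_k)G}He^{(t_k-t_{k-1})G}\cdots He^{t_1G}\,dt .$$

**Lemma 2.4** ([11]). *If $T$ is a power bounded linear operator on a reflexive space $E$, then $E=\mathrm{Fix}(T)\oplus\overline{(I-T)E}$.*

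## 3. Main results

We begin by turning inverse strong accretivity into a square summability estimate.

**Lemma 3.1.** *Let $A$ and $B$ be bounded linear operators, with $A$ accretive and $B$ $\alpha$-inverse strongly accretive. For $s,\rho>0$ write $e^{-s(A+(\rho+w)B)}=\sum_kw^kD_k$. Then*

$$\sum_{k\ge0}k!\Big(\frac{2\alpha\rho}{s}\Big)^k\|D_kx\|^2\le\|x\|^2,\qquad x\in E .$$

*Proof.* Put $U_t=e^{-t(A+\rho B)}$ and $\gamma=2\alpha\rho$. By Lemmas 2.1 and 2.2,

$$\|U_ty\|^2+\gamma\int_0^t\|BU_\tau y\|^2d\tau\le\|y\|^2. \tag{3.1}$$

Let $t_0=0$, $y_0=x$ and $y_k=BU_{t_k-t_{k-1}}y_{k-1}$. Integrating over $0<t_1<\dots<t_k<s$, set

$$a_k=\gamma^k\int\|U_{s-t_k}y_k\|^2dt,\qquad b_k=\gamma^k\int\|y_k\|^2dt .$$

By (3.1), $a_k+b_{k+1}\le b_k$, so $\sum_ka_k\le\|x\|^2$. Lemma 2.3 gives $D_kx=(-1)^k\int U_{s-t_k}y_k\,dt$. The simplex has volume $s^k/k!$, so the Cauchy–Schwarz inequality gives $\|D_kx\|^2\le s^k\gamma^{-k}a_k/k!$. $\square$

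**Theorem 3.2.** *Let $E$ be any real Banach space. Let $A$ be linear and m-accretive, and let $B:E\to E$ be linear and $\alpha$-inverse strongly accretive. Let $\theta=r/(2\alpha)\in(0,1]$, $R=J_r^A$ and $T=R(I-rB)$. For $n\ge1$ put $(X_n,Y_n)=(N_0+N_1,N_0+N_2)$, where $N_0,N_1,N_2$ are independent Poisson variables with means $n\theta$, $n(1-\theta)$, $n(1-\theta)$. Then*

$$\|T^nR\|^2\le\frac{\mathbb P(X_n=Y_n=n)}{\mathbb P(X_n=n)^2}\le\frac{n!\,e^n}{n^n}. \tag{3.2}$$

*If $\theta<1$, then, with an absolute constant $C$,*

$$\|T^n\|+\|T^nR\|\le\frac{C}{(1-\theta)^{1/4}},\qquad\|T^{n+1}-T^n\|\le\frac{C}{(1-\theta)^{3/4}\sqrt n}, \tag{3.3}$$

$$\limsup_n\|T^nR\|\le(1-\theta^2)^{-1/4},\qquad\limsup_n\|T^n\|\le M(\theta):=e^{\theta^2/2}(1-\theta^2)^{-1/4}. \tag{3.4}$$

*Proof.*

**Step 1.** We reduce to a bounded $A$ and $r=1$.

The Yosida approximation $A_\lambda=(I-J_\lambda^A)/\lambda$ is bounded, linear and accretive. By the resolvent identity,

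$$J_r^{A_\lambda}=\tfrac{\lambda}{r+\lambda}I+\tfrac r{r+\lambda}J^A_{r+\lambda}\longrightarrow J_r^A\quad\text{in norm as }\lambda\to0.$$

Our estimates for a fixed $n$ will not depend on $A$, so we may assume that $A$ is bounded. Replacing $A,B$ by $rA,rB$, we may assume that $r=1$ and $2\alpha=1/\theta$.

**Step 2.** We represent $T^nR$ as an integral.

Write $F_s(\zeta)=e^{-s(I+A)+s\zeta(I-B)}=\sum_n\zeta^nC_n(s)$. We have $\|e^{-t(I+A)}\|\le e^{-t}$ and $\int_0^\infty e^{-t(I+A)}dt=R$. Hence Lemma 2.3 and Fubini's theorem give

$$\int_0^\infty C_n(s)\,ds=R(I-B)R\cdots(I-B)R=T^nR. \tag{3.5}$$

**Step 3.** We estimate $C_n(s)$.

The generating function of $(X_n,Y_n)$ is

$$G_n(z,z')=\exp\big(n(z-1)+n(z'-1)+n\theta(z-1)(z'-1)\big).$$

For a real polynomial $\psi$ put $q_k(\psi)=[z^n]\,\psi(z)e^{n(z-1)}(z-1)^k$, and define a seminorm by

$$|\psi|_n^2=\sum_k\frac{(n\theta)^k}{k!}\,q_k(\psi)^2=[z^nz'^n]\,\psi(z)\psi(z')G_n(z,z'). \tag{3.6}$$

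Fix $s>0$ and apply Lemma 3.1 with $\rho=n/s$. Then

$$F_s(\rho z)=e^{n-s}e^{n(z-1)}\sum_k(z-1)^k\rho^kD_k,\qquad\sum_k\frac{k!}{(n\theta)^k}\|\rho^kD_kx\|^2\le\|x\|^2 .$$

The Cauchy–Schwarz inequality yields

$$\big\|[z^n]\,\psi(z)F_s(\rho z)\big\|\le e^{n-s}|\psi|_n. \tag{3.7}$$

Let $p_n=\mathbb P(X_n=n)=n^ne^{-n}/n!$. For $\psi=1$, (3.7) reads $\|C_n(s)\|\le(s/n)^ne^{n-s}|1|_n$. By (3.5), $\|T^nR\|\le|1|_n/p_n$. Since $|1|_n^2=\mathbb P(X_n=Y_n=n)\le p_n$, this proves (3.2).

For $\psi=1-\rho z=(1-z)+(1-\rho)z$, the operator in (3.7) is $\rho^n(C_n(s)-C_{n-1}(s))$. Since $\int_0^\infty(s/n)^ne^{n-s}|1-n/s|\,ds=2$, we obtain

$$\|T^nR-T^{n-1}R\|\le|1-z|_n/p_n+2|z|_n. \tag{3.8}$$

**Step 4.** We prove (3.3) and (3.4).

Let $h=1-\cos$. Since $h(\varphi+\varphi')\le2h(\varphi)+2h(\varphi')$,

$$|G_n(e^{i\varphi},e^{i\varphi'})|=e^{-n(1-\theta)(h(\varphi)+h(\varphi'))-n\theta h(\varphi+\varphi')}\le e^{-\frac n2(1-\theta)h(\varphi)-\frac n4h(\varphi+\varphi')}.$$

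Over a period, $\int e^{-\lambda h}\le C\lambda^{-1/2}$ and $\int he^{-\lambda h}\le C\lambda^{-3/2}$. Also $|1-e^{i\varphi}||1-e^{i\varphi'}|\le h(\varphi)+h(\varphi')$, and $G_n$ is symmetric. Computing (3.6) as an integral over the torus, in the variables $\varphi$ and $\varphi+\varphi'$, we get

$$|1|_n^2+|z|_n^2\le Cn^{-1}(1-\theta)^{-1/2},\qquad|1-z|_n^2\le Cn^{-2}(1-\theta)^{-3/2}.$$

Inequality (3.2) with $A=0$ and $n=1$ gives

$$\|I-B\|^2\le e^\theta(1-\theta+\theta^2)\le e^{\theta^2}.$$

As $T^{n+1}=T^nR(I-B)$ and $1/p_n\le e\sqrt n$, (3.3) follows from (3.2) and (3.8).

Finally, $(X_n,Y_n)$ is a sum of $n$ independent copies of $(X_1,Y_1)$. This vector charges every point of $\mathbb N_0^2$, has mean $(1,1)$, and has covariance determinant $1-\theta^2$. The local limit theorem gives $2\pi n\,\mathbb P(X_n=Y_n=n)\to(1-\theta^2)^{-1/2}$, while $2\pi np_n^2\to1$. This proves (3.4). $\square$

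For sequences $\alpha_n,\beta_n\in[0,1)$ and $e_n\in E$ we use the following conditions:

(a) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

(b) $\limsup_n\beta_n<1$;

(c) $\sum_n\|e_n\|<\infty$.

**Theorem 3.3.** *Let $E$ be reflexive. Let $A$ be affine and m-accretive, and let $B:E\to E$ be affine and $\alpha$-inverse strongly accretive. Assume that $\Omega\neq\emptyset$ and $\theta=r/(2\alpha)\in(0,1)$.*

*(i) For every $x$, the sequence $T^nx$ converges strongly to $Qx$, where $Q$ is an affine retraction onto $\Omega$. If $E$ is smooth, then $Q$ is sunny and nonexpansive.*

*(ii) Let $f:E\to E$ be $\kappa$-Lipschitz with $\kappa M(\theta)<1$, and assume (a)–(c). Then the sequence (1.2), with $S=I$ and $r_n\equiv r$, converges strongly to the unique point $\bar x$ with $\bar x=Qf(\bar x)$.*

*Proof.* Choose $z\in\Omega$ and replace $A,B$ by $A(\cdot+z)+Bz$ and $B(\cdot+z)-Bz$. This translates the iterations, so we may assume that $A$ and $B$ are linear.

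**Step 1.** We prove (i).

By (3.3), $T^n\to0$ strongly on $\overline{(I-T)E}$. By Lemma 2.4, $T^n$ converges strongly to a linear projection $Q$ onto $\Omega$. A linear projection is sunny, and $\|Q\|\le M(\theta)$.

Let $E$ be smooth and $x\in\Omega$. Since $-Bx\in Ax$, we have $\alpha\|Bx\|^2\le\langle Bx,Jx\rangle\le0$. Thus the nonexpansive linear operators $R$ and $e^{-tB}$ fix $x$. By smoothness their adjoints fix $Jx$, so $T^*Jx=Jx$. It follows that $\langle Qu,Jx\rangle=\langle u,Jx\rangle$ for all $u$. Taking $x=Qu$ gives $\|Qu\|\le\|u\|$.

**Step 2.** We prove (ii).

The mapping $Qf$ is a contraction, so $\bar x$ exists and is unique. Put

$$\lambda_n=\alpha_n(1-\beta_n),\qquad\mu_n=\frac{(1-\alpha_n)(1-\beta_n)}{1-\lambda_n},\qquad V_n=(1-\mu_n)I+\mu_nT .$$

Then $\lambda_n\to0$, $\sum\lambda_n=\infty$, $0<\inf\mu_n\le\mu_n\le1$, and

$$x_{n+1}=(1-\lambda_n)V_nx_n+\lambda_nTf(x_n)+(1-\beta_n)Re_n. \tag{3.9}$$

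Let $\Lambda_{n,m}=\prod_{m<l<n}(1-\lambda_l)$ and $U_{n,m}=\prod_{m<l<n}V_l$. Then $U_{n,m}=\mathbb E\,T^N$, where $N$ is a sum of independent Bernoulli variables with means $\mu_l$. Hence the $U_{n,m}$ are uniformly bounded. Moreover, as $n-m\to\infty$,

$$\limsup\|U_{n,m}T\|\le M(\theta),\qquad U_{n,m}T(f(\bar x)-\bar x)\to Q(f(\bar x)-\bar x)=0 .$$

The weights $\lambda_m\Lambda_{n,m}$, $m<n$, have sum at most one. They tend to zero as $n\to\infty$ if either $m$ or $n-m$ is fixed. Also $\sum_{m<n}\Lambda_{n,m}\|e_m\|\to0$ by dominated convergence. Subtracting $\bar x$ from (3.9) and iterating, we find

$$\|x_n-\bar x\|\le\sum_{m<n}\omega_{n,m}\|x_m-\bar x\|+o(1),\qquad\omega_{n,m}=\kappa\lambda_m\Lambda_{n,m}\|U_{n,m}T\| .$$

Here $\limsup_n\sum_m\omega_{n,m}\le\kappa M(\theta)<1$, so $\{x_n\}$ is bounded. Since $\omega_{n,m}\to0$ for fixed $m$, the number $L=\limsup\|x_n-\bar x\|$ satisfies $L\le\kappa M(\theta)L$. Thus $L=0$. $\square$

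Since $M(\theta)\to1$ as $\theta\to0$, we have the following consequence.

**Corollary 3.4.** *Let $E=L_p$ with $1<p<\infty$. Let $A,B$ be as in Theorem 3.3 with $\Omega\ne\emptyset$, and assume (a)–(c), $S=I$ and $r_n\equiv r$. If $f$ is constant, then (1.2) converges strongly to a point of $\Omega$ for every $r\in(0,2\alpha)$. If $f$ is a $\kappa$-contraction, the same holds for all $r$ below a positive bound depending only on $\alpha$ and $\kappa$.*

## 4. Some applications

### 4.1. Application to linear inverse problems

Consider the inclusion $y\in Ax+Bx$ when only $y^\delta$ with $\|y^\delta-y\|\le\delta$ is known.

**Theorem 4.1.** *Let $E$ be reflexive, let $A,B,T$ be as in Theorem 3.2 with $r<2\alpha$, and let the inclusion be solvable. Put $x_0^\delta=x_0$ and*

$$x_{n+1}^\delta=J_r^A\big(x_n^\delta-r(Bx_n^\delta-y^\delta)\big).$$

*There is a solution $x^\dagger$ such that $x^\delta_{n(\delta)}\to x^\dagger$ as $\delta\to0$ whenever $n(\delta)\to\infty$ and $\delta n(\delta)\to0$. If $x_0-x^\dagger\in(I-T)E$, then $n(\delta)\sim\delta^{-2/3}$ gives the error $O(\delta^{1/3})$.*

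*Proof.* Let $x^\dagger$ be the limit for exact data, given by Theorem 3.3. Then

$$x_n^\delta-x^\dagger=T^n(x_0-x^\dagger)+r\sum_{m<n}T^mR(y^\delta-y),$$

and both claims follow from (3.3). $\square$

### 4.2. Application to strict pseudocontractions

A mapping $U$ is a *$\lambda$-strict pseudocontraction* if $I-U$ is $\lambda$-inverse strongly accretive. Theorem 3.3 with $A=0$ gives the following.

**Theorem 4.2.** *Let $E$ be reflexive and let $U:E\to E$ be an affine $\lambda$-strict pseudocontraction with a fixed point. For $0<r<2\lambda$, the sequence $x_{n+1}=(1-r)x_n+rUx_n$ converges strongly to a fixed point of $U$.*

## 5. Examples

Throughout this section $A=0$ and $e_n=0$.

### 5.1. The constant in Theorem 3.2

**Theorem 5.1.** *For each $\theta\in(0,1)$ there are a reflexive space $X$ and an injective linear $\frac12$-inverse strongly accretive $B:X\to X$ such that*

$$\liminf_n\|(I-\theta B)^n\|\ge(1+\theta)^{-1/2}(1-\theta^2)^{-1/4}.$$

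*Proof.*

**Step 1.** We construct a norm on $X_m=\mathbb R^{m+1}$, $m\ge1$.

Let $v_0,\dots,v_m$ be the standard basis and $\ell$ the last coordinate. Let $Wv_s=v_{s+1}$ for $s<m$, $Wv_m=0$, and $H=I-W$. Then $N(x)=\sup_{t\ge0}|\ell(e^{-tH}x)|$ is a norm, and $e^{-tH}$ does not increase it. Define

$$\|x\|^2=N(x)^2+\sum_{k\ge1}\theta^k\int_0^\infty\frac{t^{k-1}}{(k-1)!}N(H^ke^{-tH}x)^2dt .$$

The vectors with $\|x\|<\infty$ form a subspace invariant under $e^{-tH}$, hence under $W$. It contains $v_0$ by Step 2, so it is all of $X_m$. By Fubini's theorem, $\|x\|^2=N(x)^2+\theta\int_0^\infty\|He^{-\tau H}x\|^2d\tau$. Therefore, for $j\in J(x)$,

$$2\langle x-e^{-tH}x,j\rangle\ge\|x\|^2-\|e^{-tH}x\|^2\ge\theta\int_0^t\|He^{-\tau H}x\|^2d\tau .$$

Dividing by $t$ and letting $t\to0$ shows that $B_m=\theta H$ is $\frac12$-inverse strongly accretive.

**Step 2.** We estimate $\|v_0\|$.

Let $g(t)=g_m(t)=e^{-t}t^m/m!=\ell(e^{-tH}v_0)$ and $O_k(t)=\sup_{t'\ge t}g^{(k)}(t')^2$. Then $\|v_0\|^2=\sum_k\theta^kI_k$, where $I_0=O_0(0)$ and $I_k=\int_0^\infty\frac{t^{k-1}}{(k-1)!}O_k(t)\,dt$.

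Differentiating the identity $\sum_{l\ge0}g_l(t+u)g_l(t+v)/g_l(t)=e^{uv/t}$ $k$ times in each of $u$ and $v$ at zero gives

$$g^{(k)}(t)^2\le k!\,t^{-k}g(t). \tag{5.1}$$

The right side increases up to $t=(m-k)_+$ and then decreases. Hence, for $b\ge(m-k)_+$,

$$I_k\le\frac{b^k}{k!}O_k(0)+k\int_b^\infty\frac{g(t)}t\,dt. \tag{5.2}$$

The choice $b=(m-k)_+$ gives $I_k\le1+k$. So $\|v_0\|<\infty$, and the terms with $k>\sqrt m$ contribute $o(1/m)$ as $m\to\infty$.

Let $k\le\sqrt m$, fix $\sigma\in(\sqrt\theta,1)$, and put $a=\sigma m$ and $b=m/\sigma$. Define

$$d_k=\frac2{\pi\,k!}\Big(\int_0^\infty y^ke^{-y^2/2}dy\Big)^2.$$

Then $d_{2l}=\binom{2l}l4^{-l}$, and $d_{k+1}\le d_k$ by the Cauchy–Schwarz inequality. Use the formula $g(t)=\frac1{2\pi}\int_{-\pi}^\pi e^{-t(1-e^{i\varphi})-im\varphi}d\varphi$ and the substitution $y=|1-e^{i\varphi}|$. For $t\ge a$ this gives

$$g^{(k)}(t)^2\le\Big(\frac1\pi\int_0^2\frac{y^ke^{-ay^2/2}}{\sqrt{1-y^2/4}}\,dy\Big)^2\le(1+o(1))\frac{k!\,d_k}{2\pi a^{k+1}} .$$

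This is uniform in $k\le\sqrt m$. Indeed, for any fixed $y_0\in(0,2)$, the values of $y^ke^{-ay^2/2}$ on $[y_0,2]$ are at most $(6/y_0)^ke^{-3ay_0^2/8}$ times its values on $[y_0/3,y_0/2]$. By (5.1), the final bound also holds for $t\le a$, because $g(a)$ is exponentially small in $m$.

Since $\int_b^\infty g(t)t^{-1}dt=o(1/m)$, (5.2) gives $\limsup_m2\pi m\|v_0\|^2\le\sigma^{-1}\sum_k(\theta/\sigma^2)^kd_k$. Letting $\sigma\to1$, we obtain

$$\limsup_m2\pi m\|v_0\|^2\le\sum_k\theta^kd_k\le(1+\theta)(1-\theta^2)^{-1/2}.$$

**Step 3.** We conclude.

We have $I-\theta B_m=(1-\theta^2)I+\theta^2W$. For $m=\lfloor n\theta^2\rfloor$, Stirling's formula gives

$$\|(I-\theta B_m)^nv_0\|\ge\binom nm\theta^{2m}(1-\theta^2)^{n-m}\sim\big(2\pi m(1-\theta^2)\big)^{-1/2}.$$

Take for $X$ the $\ell_2$-sum of the $X_m$, and $B=\bigoplus B_m$. $\square$

### 5.2. The contraction constant

For nonexpansive mappings, convergence with constant anchors carries over to every contraction; see Suzuki [15]. Here it does not, and the restriction in Theorem 3.3(ii) has the correct order.

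**Theorem 5.2.** *Let $\alpha=\frac12$, $0<r<1$ and $80(1-r)^{1/4}\le\kappa<1$. There are a reflexive space, a linear $\alpha$-inverse strongly accretive $B$, a $\kappa$-contraction $f$ and a sequence $\{\alpha_n\}$ satisfying (a), such that (1.2) with $S=I$, $r_n\equiv r$ and $\beta_n\equiv1-r$ has an unbounded orbit.*

*Proof.* Take $X$ and $B$ from Theorem 5.1 with $\theta=r^2$. Put $T=I-rB$ and $V=I-r^2B$. Then $\liminf\|V^N\|\ge\frac12(1-r)^{-1/4}>32/\kappa$. By Theorems 3.2 and 3.3, $\|V^N(I-T)\|\to0$ and $V^N\to0$ strongly.

Let $B$ act coordinatewise on $\ell_2(X)$. For unit vectors $u_i\in X$ to be chosen, put

$$f(x^0,x^1,\dots)=\kappa\,(0,\|x^0\|u_1,\|x^1\|u_2,\dots).$$

The iteration is (3.9), and $V_n=V$ when $\alpha_n=0$. Its coordinates $0,\dots,i$ form a closed system that involves only $u_1,\dots,u_i$, and each step is Lipschitz with an absolute constant.

We construct times at which $\|x^i\|\ge2^i$, while $\|(I-T)x^i\|$ and $\|x^0\|,\dots,\|x^{i-1}\|$ are at most $\varepsilon_i$. Here $\varepsilon_i$ is small and depends only on $i$. For $i=0$, let $x_0^0$ be a normalized vector $V^Nu$ with $N$ large and $\|V^Nu\|\ge\|u\|=1$, and let the other coordinates vanish.

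From the $i$th such time, make $i+1$ steps with $\lambda_n=1/(4(i+1))$. During these steps, $x^i$ differs by $O(\varepsilon_i)$ from its starting value times $\prod(1-\lambda_n)\ge3/4$, with a constant depending only on $i$. So $\|x^i\|\ge2^{i-1}$ throughout if $\varepsilon_i$ is small. Afterwards $x^{i+1}=P(T)u_{i+1}$, where $P$ is a polynomial with nonnegative coefficients that does not depend on $u_{i+1}$, and

$$P(1)\ge\kappa\cdot2^{i-1}\cdot\tfrac14\cdot\tfrac34 .$$

Now make $N$ steps with $\alpha_n=0$. As $N\to\infty$, the coordinates $0,\dots,i$ tend to zero. Uniformly in $u_{i+1}$, we also have $(I-T)x^{i+1}\to0$ and $x^{i+1}=P(1)V^Nu_{i+1}+o(1)$. Choose $N$ large, and then $u_{i+1}$ with $\|V^Nu_{i+1}\|\ge32/\kappa$. This gives $\|x^{i+1}\|\ge2^{i+1}$ and completes the induction. The sequence $\alpha_n=\lambda_n/r$ satisfies (a). $\square$

### 5.3. A nonlinear operator on the whole of $\ell_p$

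**Theorem 5.3.** *Let $1<p<2$. There are a positively homogeneous $1$-inverse strongly accretive $B:\ell_p\to\ell_p$ with $B^{-1}(0)=\{0\}$, a point $x_0$ and a constant $c_p>0$ with the following property. Whenever $0<r\le r_n\le2$, the sequence $x_{n+1}=x_n-r_nBx_n$ satisfies*

$$\liminf_nn^{-\varepsilon}\|x_n\|>0,\qquad\varepsilon=c_pr^{2/(2-p)}.$$

*Proof.* Let $q=p/(p-1)$, $0<\delta\le1/16$ and $\eta=\delta^{(2-p)/p}\in[\delta,1]$. Constants $C$ depend only on $p$. We work on $\ell_p(\Gamma)$ with $\Gamma=\mathbb N_0\times\mathbb Z$, and call $k$ the *level* of $j=(k,s)$.

Let $g_k$ be the probability on $\mathbb Z$ with Fourier transform $(1+4^k(2-2\cos\varphi))^{-1}$. It is proportional to $\rho^{|s|}$, where $\rho\in(\frac14,1)$ and $(1-\rho)^2=4^{-k}\rho$. Its variance is $2\cdot4^k$, and

$$|g_k(s-1)-g_k(s)|\le2^{1-k}g_k(s). \tag{5.3}$$

For $l<k$, the probability $\gamma_{lk}=4^{l-k}1_{\{0\}}+(1-4^{l-k})g_k$ satisfies $\gamma_{lk}*g_l=g_k$. Define the rates

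$$c\big((k,s),(k,s+1)\big)=1,\qquad c\big((l,s),(k,s')\big)=4^{-l}\delta(1-\delta)^{k-l-1}\gamma_{lk}(s'-s)\quad(l<k),$$

all others being zero. The total rate out of $j=(k,s)$ is $c_j=1+4^{-k}$.

For an array $b(i,j)\ge0$, let $b_j=\sum_ib(i,j)$, and let $b_j^l$ be the sum over those $i$ of level $l$. Call $b$ *admissible* if, for each $j=(k,s)$, we have $b_j^l=0$ for $l>k$ and

$$b_j^l\le4\delta\,4^{-l}\quad(l<k),\qquad|b_j-c_j|\le3\cdot2^{-k}+\sum_{l<k}b_j^l. \tag{5.4}$$

Then $b_j\le6$. By Hölder's inequality, the linear operators

$$(L_bh)_j=\Big(\frac{c_j}p+\frac{b_j}q+\eta4^{-k}\Big)h_j-\sum_ic(i,j)^{1/p}b(i,j)^{1/q}h_i$$

are uniformly bounded. The matrix $I-\tau L_b$ is nonnegative for $0\le\tau\le1/16$.

**Step 1.** We show that every $L_b$ is $(1/C)$-inverse strongly accretive.

Let $\|h\|=1$ and $a_k=\sum_s|h_{(k,s)}|^p$. Put $\xi_{ij}=c(i,j)^{1/p}h_i$ and $\zeta_{ij}=b(i,j)^{1/p}h_j$. Then

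$$\Phi:=\langle L_bh,Jh\rangle=\eta\sum_k4^{-k}a_k+\sum_{i,j}Y(\xi_{ij},\zeta_{ij}), \tag{5.5}$$

where $Y(\xi,\zeta)=|\xi|^p/p+|\zeta|^p/q-\xi|\zeta|^{p-1}\operatorname{sgn}\zeta$. Taylor's formula gives $Y\ge\frac{p-1}2|\xi-\zeta|^2\max(|\xi|,|\zeta|)^{p-2}$. Restrict sums and $\ell_p$-norms to any set $\mathcal E$ of pairs $(i,j)$. By Hölder's inequality,

$$\|\xi-\zeta\|_{\mathcal E}^2\le C\,Y_{\mathcal E}\,\big(\|\xi\|_{\mathcal E}^p+\|\zeta\|_{\mathcal E}^p\big)^{(2-p)/p}. \tag{5.6}$$

In particular, if one of $\|\xi\|_{\mathcal E},\|\zeta\|_{\mathcal E}$ is at least twice the other, then the $p$th power of the larger is at most $CY_{\mathcal E}$.

Let $\mathcal E_l$ consist of the pairs with $i$ of level $l$ and $j$ of higher level, and write $Y_l=Y_{\mathcal E_l}$. We have $\|\xi\|^p_{\mathcal E_l}=4^{-l}a_l$ and $\|\zeta\|^p_{\mathcal E_l}\le4\delta4^{-l}$. Therefore

$$\|\zeta\|_{\mathcal E_l}^p\le C(4^{-l}a_l+Y_l),\qquad\text{and}\qquad4^{-l}a_l\le CY_l\ \text{ if }a_l\ge16\delta. \tag{5.7}$$

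Put $v_j=\sum_ib(i,j)^{1/q}(\zeta_{ij}-\xi_{ij})$. Then $(L_bh)_j=v_j+((c_j-b_j)/p+\eta4^{-k})h_j$, so

$$|(L_bh)_j|\le|v_j|+4\cdot2^{-k}|h_j|+\sum_{l<k}b_j^l|h_j| .$$

We show that each of the three terms has norm at most $C\sqrt\Phi$.

For the first term, $\|v\|\le6^{1/q}\|\xi-\zeta\|$ and $\|\xi\|^p+\|\zeta\|^p\le8$, so (5.6) applies.

For the second term we must bound $\sum_k2^{-kp}a_k$. By Jensen's inequality and (5.7), the levels with $a_k\ge16\delta$ contribute at most $C\Phi^{p/2}$. Split the remaining levels according to whether $2^{-k}>t$, where $t^2=\Phi/(\eta\delta)$. By (5.5) and the choice of $\eta$, they contribute at most

$$t^{p-2}\Phi/\eta+32\delta t^p=33\,\Phi^{p/2}.$$

For the third term, let $u^l_j=b_j^lh_j$ for $k>l$, and $u_j^l=0$ otherwise. Then $\|u^l\|\le4\delta4^{-l}$ and $\|u^l\|^p\le(4\delta4^{-l})^{p-1}\|\zeta\|_{\mathcal E_l}^p$, so $\|u^l\|^2\le4\delta4^{-l}\|\zeta\|^p_{\mathcal E_l}$. By the Cauchy–Schwarz inequality, (5.7) and $\delta\le\eta$,

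$$\Big(\sum_l\|u^l\|\Big)^2\le C\delta\sum_l(4^{-l}a_l+Y_l)\le C\Phi .$$

**Step 2.** We define the nonlinear operator.

Put $(B_\delta x)_j=\inf_b(L_bx)_j$, the infimum being over admissible $b$. For $h=x-y$, the number $(B_\delta x-B_\delta y)_j$ lies between $\inf_b(L_bh)_j$ and $\sup_b(L_bh)_j$. The quantity $(L_bh)_j$ depends only on the column $b(\cdot,j)$. Admissible columns form a convex set, and $(L_bh)_j$ is continuous along its segments, so its values fill an interval. Since the columns can be chosen independently,

$$B_\delta x-B_\delta y\in\overline{\{L_b(x-y):b\text{ admissible}\}}. \tag{5.8}$$

Thus $B_\delta$ maps $\ell_p(\Gamma)$ into itself and is $(1/C)$-inverse strongly accretive. It is positively homogeneous, and by (5.5) its only zero is $0$.

**Step 3.** We construct admissible arrays from a Markov chain.

Let $0<\tau\le\tau_n\le1/16$ and $t_n=\sum_{m<n}\tau_m$. Put $\nu_0(k,s)=\delta(1-\delta)^k1_{\{s=0\}}$ and

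$$\nu_{n+1}(k,s)=(1-\tau_n-\tau_n4^{-k})\nu_n(k,s)+\tau_n\nu_n(k,s-1)+\tau_n\sum_{l<k}4^{-l}\delta(1-\delta)^{k-l-1}\nu_n(l,s).$$

The strictly positive probabilities $\pi_n(k,\cdot)=g_k*\nu_n(k,\cdot)$ on $\Gamma$ satisfy

$$\pi_{n+1}(j)=(1-\tau_nc_j)\pi_n(j)+\tau_n\sum_i\pi_n(i)c(i,j). \tag{5.9}$$

By induction on $n$, $(1-\delta)^{-k}\nu_n(k,s)$ is nondecreasing in $k$. Consequently, for $j=(k,s)$,

$$\sum_{i\text{ of level }l}\pi_n(i)c(i,j)\le\frac{\delta4^{-l}}{1-\delta}\pi_n(j)\quad(l<k),\qquad\nu_n(k,s)\le\delta\sum_l\nu_n(l,s). \tag{5.10}$$

For fixed $n$ let $b(i,j)=\pi_n(i)c(i,j)/\pi_{n+1}(j)$, $P_j=1-\tau_nc_j\ge7/8$ and $P_j'=1-\tau_nb_j$. By (5.9), $P_j\pi_n(j)=P_j'\pi_{n+1}(j)\le\pi_{n+1}(j)$. With (5.10) this gives the first condition in (5.4). The second follows from (5.3) and

$$b_j-c_j=P_j\,\frac{\pi_n(k,s-1)-\pi_n(k,s)-4^{-k}\pi_n(k,s)}{\pi_{n+1}(j)}+P_j\sum_{l<k}b_j^l .$$

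So $b$ is admissible, and $P_j'\ge5/8$.

**Step 4.** We bound an orbit from below.

Let $x_0=\pi_0^{1/p}$, $x_{n+1}=x_n-\tau_nB_\delta x_n$ and $y_n=x_n/\pi_n^{1/p}$. Since $x_{n+1}\ge(I-\tau_nL_b)x_n$ coordinatewise,

$$y_{n+1}(j)\ge P_j'm_jy_n(j)+\tau_n\sum_ib(i,j)y_n(i),\qquad m_j=\frac{P_j/p+P_j'/q-\tau_n\eta4^{-k}}{P_j^{1/p}(P_j')^{1/q}} .$$

As $-(\log)''\ge1$ on $(0,1]$, we have $\log m_j\ge(P_j-P_j')^2/(2pq)-2\tau_n\eta4^{-k}$. Each $y_n$ is bounded away from zero, so $G_n=\sum_j\pi_n(j)\log y_n(j)$ is defined. We have $G_0=0$, and $G_n\le\log\|x_n\|$ by Jensen's inequality.

The weights $P_j'$ and $\tau_nb(i,j)$ have sum one. Apply the concavity of the logarithm, multiply by $\pi_{n+1}(j)$ and sum over $j$. This gives $G_{n+1}\ge G_n+\sum_j\pi_n(j)P_j\log m_j$. At each $j$,

$$\pi_nP(P-P')^2=P^2P'\,\frac{(\pi_{n+1}-\pi_n)^2}{\pi_{n+1}}\ge\tfrac14\big(\sqrt{\pi_{n+1}}-\sqrt{\pi_n}\big)^2.$$

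Put $H_n=\|\sqrt{\pi_{n+1}}-\sqrt{\pi_n}\|_2$, $w_n(k)=\sum_s\pi_n(k,s)$ and $Z_n(k)=4^{-k}\sum_{m<n}\tau_mw_m(k)$. We have shown that

$$\log\|x_N\|\ge\frac1{8pq}\sum_{n<N}H_n^2-2\eta\sum_kZ_N(k). \tag{5.11}$$

**Step 5.** We estimate the two sums in (5.11).

Let $W_n(k)=\sum_{l\ge k}w_n(l)$, which is nondecreasing in $n$. The recursion for $\nu_n$ gives, by induction,

$$w_n(k)+Z_n(k)=\delta W_n(k).$$

Hence $w_n(k)\le\delta$ and $Z_n(k)\le\delta\min(1,4^{-k}t_n)$. So $\sum_kZ_N(k)\le\delta(\log_4t_N+3)$ for $t_N\ge1$. Also

$$t_n(1-W_n(k))\le\sum_{l<k}4^lZ_n(l)\le\delta4^k/3 .$$

Therefore $w_n(k)\ge\delta(\frac56-\frac12)=\delta/3$ whenever $t_n$ lies in the window $[4^k/8,\,4^k/2]$.

The probability $\sum_l\nu_n(l,\cdot)$ is the law of a sum of independent Bernoulli variables with means $\tau_m$, $m<n$. By (5.10), in the window $\pi_n(k,\cdot)$ is at most $\delta$ times a probability with mean $t_n$ and variance at most $3\cdot4^k$.

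Let $t_n,t_{n'}$ lie in the window, with $t_{n'}-t_n\ge12\cdot2^k$. By Chebyshev's inequality, the set $\{(k,s):|s-t_n|<6\cdot2^k\}$ has $\pi_n$-mass at least $\delta/4$ and $\pi_{n'}$-mass at most $\delta/12$. Thus

$$\sum_{n\le m<n'}H_m\ge\|\sqrt{\pi_{n'}}-\sqrt{\pi_n}\|_2\ge\sqrt\delta/5 .$$

For large $k$, the window contains at least $2^k/50$ such stretches without overlap, and at most $4^k/\tau$ steps. By the Cauchy–Schwarz inequality it contributes at least $\tau\delta/250^2$ to $\sum H_n^2$. Different windows have disjoint interiors. With $c_0=(8pq\cdot250^2)^{-1}$, (5.11) now gives

$$\log\|x_N\|\ge\delta(c_0\tau-2\eta)\log_4t_N-O(1). \tag{5.12}$$

**Step 6.** We assemble one operator for all steps.

Choose $\sigma\in(0,1/32]$, depending only on $p$, such that every $\sigma L_b$, and hence every $\sigma B_\delta$, is $1$-inverse strongly accretive. Let $B=\bigoplus_{m\ge4}\sigma B_{2^{-m}}$ on the $\ell_p$-sum, which is isometric to $\ell_p$. Let the $m$th block of $x_0$ be $2^{-m}\pi_0^{1/p}$. Hölder's inequality gives

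$$\|w\|^2\le\|h\|^{2-p}\sum_{h_m\ne0}\|h_m\|^{p-2}\|w_m\|^2\qquad(h=x-y,\ w=Bx-By),$$

so $B$ is $1$-inverse strongly accretive.

Take $\tau_n=\sigma r_n$, $\tau=\sigma r$, and the largest $\delta=2^{-m}\le1/16$ with $\eta\le c_0\tau/4$. Then $\delta\ge r^{p/(2-p)}/C$ and $t_N\ge\tau N$. Applying (5.12) to this block proves the theorem. $\square$

**Corollary 5.4.** *Let $1<p<2$, $r_n\equiv r\in(0,2]$ and $f=0$, and assume (a) and (b).*

*(i) If $S=I$ and $\sum_{m\le n}\alpha_m=o(\log n)$, then (1.2) is unbounded for the $B$ and $x_0$ of Theorem 5.3.*

*(ii) There are a linear $1$-inverse strongly accretive $B$ and a linear nonexpansive $S$ on $\ell_p$, independent of $\{\alpha_n\}$ and $\{\beta_n\}$, for which (1.2) has a geometrically growing orbit.*

*Proof.* (i) With $\lambda_n,\mu_n$ as in (3.9), homogeneity gives $x_{n+1}=(1-\lambda_n)(x_n-\mu_nrBx_n)$. By Theorem 5.3, there are $c,\varepsilon>0$ with $\|x_n\|\ge cn^\varepsilon\prod_{m<n}(1-\alpha_m)$ for large $n$. This tends to infinity.

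(ii) By (5.8) and Theorem 5.3, some $B=\sigma L_b$ has $\|I-rB\|>1$. Choose a unit vector $u$ such that $v=u-rBu$ has $\|v\|>1$, and put $Sh=\langle h,Jv\rangle u/\|v\|$. For $x_0=u$ we get

$$x_{n+1}=\big(\beta_n+(1-\beta_n)(1-\alpha_n)\|v\|\big)x_n,$$

and the lower limit of the factor exceeds one. $\square$

## 6. Conclusions and remarks

1. For affine operators with $B$ defined everywhere, a constant step and a constant anchor, Theorem 3.3 extends [13, Corollary 3.4] to all reflexive spaces. It also replaces the step bound $\alpha/K^2$ by the Hilbert bound $2\alpha$.
2. At $r=2\alpha$, the bound (3.2) on $\|T^nJ_r^A\|$ is the square root of Crabb's bound [5]. Our hypothesis on $B$ is stronger than his numerical range condition, but we allow a second, noncommuting operator.
3. Theorems 5.1 and 5.2 show that the exponent $1/4$ is exact, both for the powers of $T$ and for the admissible contraction constant.
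4. Theorem 5.3 and Corollary 5.4 show that [13, Theorem 3.3] has no extension to $1<p<2$, however small the constant step, even when all operators are defined on the whole space.
5. Two questions are not settled here. We do not know whether Theorem 3.3 holds for variable steps $r_n\to r$. Nor do we know whether $\alpha_n=1/(n+2)$ restores convergence for nonlinear $B$ on $\ell_p$, $1<p<2$, when $S=I$ and the step is small.
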